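# Dale's law for spiking neurons with reset in a diffusive regime: contiguity and mean field limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a fully connected layer of $N$ spiking neurons with reset. Its spikes reach the layer itself and a second layer with weights $U/\sqrt N$, where $U$ is bounded. The known mean field limits for such networks draw a new centered weight at each spike. This contradicts Dale's law, according to which a neuron is either always excitatory or always inhibitory. We prove three results, on bounded time intervals, for networks that obey this law.

First, assume that there are finitely many neuron types, in balanced proportions, and that each spike is followed by a recovery stage which ends at a smooth rate bounded above and away from zero. The subsequent dynamics may be arbitrary, provided that it ignores the type and earlier history of the neuron. Then the unlabelled output has bounded relative entropy, uniformly in $N$, with respect to that of the resampled network, and the two are mutually contiguous.

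Second, for balanced networks of neurons that fire at a smooth, bounded, positive rate, we prove conditional propagation of chaos. The common noise acquires a drift, which is carried by a fluctuation field.

Third, we apply the first result to noisy integrate-and-fire neurons with a random refractory period and instantaneous sequential transmission. At every nonzero coupling strength, asymptotically all spikes belong to macroscopic avalanches.

## 1 Introduction

### 1.1 Model

A network of $N$ neurons is in a diffusive regime when its synaptic weights are balanced and of order $N^{-1/2}$. The spikes then add up to a noise that all the neurons share and that survives as $N\to\infty$ [9, 10]. In [6], Erny takes such a population as the first of two layers and finds the speed at which a neuron of the second layer approaches a jump diffusion. Among the simplifications pointed out there are the following two: the first layer is replaced by its average potential, and the sign of the weight is drawn again at every spike. We remove both.

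The spikes of the first layer are numbered $k=1,2,\dots$. They have times $T_1\le T_2\le\dots$ and weights $U_1,U_2,\dots$. Both layers receive the input
$$I^N_t=\frac1{\sqrt N}\sum_{k:\,T_k\le t}U_k .$$
Each neuron $i$ has its own law $\nu_i$, from which the weights of its spikes are drawn independently. Dale's law means that each $\nu_i$ is carried by one half-line. The weights are frozen when the $\nu_i$ are Dirac masses.

Between two of its spikes, a neuron goes through two stages.

**Recovery.** Just after its spike, the neuron has age $a=0$ and potential $X=0$. The age grows at unit speed. The potential follows $dX_t=-\alpha X_t\,dt+dI^N_t$, with $\alpha\ge0$. At rate $f(a,X)$ the stage ends, and we say that the neuron is *released*. At time $0$ all the neurons are recovering, with age $0$ and potentials $X^i_0$.

**Free stage.** Let $\tau_1<\tau_2<\dots$ be the release times of the whole layer. A *firing rule* specifies the time $T_k\in[T_{k-1},\infty]$ of the $k$-th spike and the number $n_k$ of the release that it follows. The $n_k$ are distinct and $\tau_{n_k}\le T_k$. We require only the following property. There is an independent random element $\omega$ such that, for all $k$ and $t$, the event $\{T_k\le t\}$, and on this event the pair $(T_k,n_k)$, are measurable functions of $\omega$, of the release times up to $t$, and of $U_1,\dots,U_{k-1}$.

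Two rules will be studied in detail.

**(A) Stochastic intensity neurons.** A released neuron fires at once: $T_k=\tau_k$ and $n_k=k$. Thus $f$ is the spike rate. When $f$ depends only on the potential, these are the neurons of [9], whose average is modelled in [6].

**(B) Integrate-and-fire neurons.** Here $f$ depends only on the age, so recovery is a random refractory period. A released neuron starts from $V=0$ and follows
$$dV_t=(\beta-\alpha V_t)\,dt+\kappa\,dB_t+dI^N_t ,$$
where $\beta\in\mathbb R$, $\kappa>0$, and the Brownian motions attached to different releases are independent. When $V\ge1$, the neuron becomes *pending*. As long as some neuron is pending, time is frozen and the following step is repeated. A pending neuron, chosen uniformly, emits its spike, which may make further neurons pending. This way of resolving cascades is borrowed from [5]. The spikes emitted at one time form an *avalanche*.

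As in [6], a neuron of the second layer solves
$$Y^N_t=Y_0-\alpha_2\int_0^tY^N_s\,ds+I^N_t-\int_{[0,t]\times\mathbb R_+}Y^N_{s-}\mathbf 1_{\{z\le f_2(Y^N_{s-})\}}\,d\pi(s,z).\tag{1.1}$$
Here $f_2\ge0$ is bounded and continuous, $\pi$ is a Poisson measure with Lebesgue intensity, and $(Y_0,\pi)$ is independent of the first layer.

### 1.2 Biological motivation

Resampling the weights makes $I^N$ a martingale, and the theory of the diffusive regime is built on this fact. In a real population the sign of a spike is that of the neuron which emits it. Excitation and inhibition are each of order $\sqrt N$. They cancel only if the mean firing rates of the two groups agree up to $O(N^{-1/2})$.

Without resets this agreement is automatic, since all the neurons have the same rate. With resets it is not. The potential of a neuron depends on the input received since its last spike, and the input is made of the signs of the neurons that have fired. Signs and potentials are therefore correlated, and a correlation of order $N^{-1/2}$ has an effect of order one. It is also known that summing many non-Poissonian spike trains does not give a white noise [18].

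One may thus ask which predictions of the resampled model hold for a network obeying Dale's law. Under the assumptions of Theorem 1.2, the two models have the same asymptotically certain events, as seen from the second layer. Their limit laws are in general different, and Theorem 1.4 gives the correct one for rule (A).

### 1.3 Mathematical techniques

For resampled weights and individual resets, conditional propagation of chaos was proved in [9]. Convergence speeds for models of this kind appear in [11, 8, 1]. Frozen weights were treated by Pfaffelhuber, Rotter and Stiefel [19] and by Erny [7]; see [21] for random graphs. These works have no individual reset. In [19, 7] all the neurons share one rate, and the disorder enters the limit through a single Gaussian variable. Hayakawa and Fukai [13] proposed, without proof, a stochastic mean field theory for rate networks in which fluctuations feed back at order one. Theorem 1.4 establishes such a feedback for spiking neurons.

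For hard thresholds and weights of order $1/N$, the firing rate can blow up [2], but it stays regular at weak coupling [4]. An external common noise is added in [17, 12]. Avalanches in balanced networks were studied numerically in [20].

Our main difficulty is that the firing rule has no regularity, so it cannot be linearized. We never analyse it. Instead we run two copies of the recovering population, one with types and one without, which receive the same spikes and the same releases. The two networks then become two probability measures on one space. They differ only in which copy sets the release rates.

The discrepancy between the copies solves a linear equation. Its source term involves the firing rule, but it is a martingale under the resampled measure. An entropy inequality transfers its Gaussian tail bound to the other measure, and Grönwall's lemma closes the estimate. This last step is the relative entropy method [22, 14].

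The field in Theorem 1.4 resembles those of central limit theorems such as [3], except that it drives the first-order dynamics. We prove uniqueness by a change of measure and a conditional Gaussianity argument as in [16]. For rule (B) we use a Lyapunov function, integrated over all small distances to the threshold.

### 1.4 Notation

- A horizon $T>0$ is fixed. The letters $C,c$ denote positive constants depending on $T$ and on the parameters, but not on $N$.
- $\|\varphi\|_{3,\infty}$ is the norm of $C^3_b(\mathbb R^2)$. For a distribution $\varrho$ with compact support in $[0,T]\times\mathbb R$, we set
$$\|\varrho\|=\sup\{|\varrho(\varphi)|:\varphi\text{ smooth},\ \|\varphi\|_{3,\infty}\le1\}.$$
If $\|\varrho\|<\infty$, then $\varrho$ extends to $C^3$ functions and $\|F\varrho\|\le C\|F\|_{3,\infty}\|\varrho\|$.
- $H(P|Q)$ is the relative entropy. Two sequences of laws are *mutually contiguous* if $P^N(E_N)\to0$ is equivalent to $Q^N(E_N)\to0$ for every sequence of events.
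- With a càdlàg input path $I$ we associate
$$S_t=e^{\alpha t}I_t-\alpha\int_0^te^{\alpha s}I_s\,ds,\qquad \ell_t=(t,S_{t-}),$$
$$F_t(s,\xi)=f\big(t-s,\,e^{-\alpha t}(S_{t-}-\xi)\big),\qquad \nabla_t\varphi=\varphi(\ell_t)-\varphi .$$
Note that $\|F_t\|_{3,\infty}\le C$, whatever the path.
- A neuron that has not fired has the *label* $(0,-X^i_0)$, whose law is denoted by $\mu_0$. A neuron whose last spike is the $k$-th has the label $\big(T_k,\,N^{-1/2}\sum_{j\le k}e^{\alpha T_j}U_j\big)$. A recovering neuron with label $(s,\xi)$ has potential $e^{-\alpha t}(S_t-\xi)$, so it is released at rate $F_t(s,\xi)$. We write $\Sigma_t$ for the largest $|\xi|$ among the labels created up to time $t$, initial labels included.
- $\mu_t=\mu_t[I]$ is the law of the label of one neuron of rule (A) driven by $I$, and $r_t=r_t[I]$ is its mean rate:
$$\mu_t(\varphi)=\mu_0(\varphi)+\int_0^t\mu_s(F_s\nabla_s\varphi)\,ds,\qquad r_t=\mu_t(F_t).\tag{1.2}$$

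### 1.5 Assumptions and main results

The laws $\nu_i$ are deterministic and may depend on $N$.

**Assumptions 1.1.**

(i) The function $f$ is positive and belongs to $C^3_b(\mathbb R^2)$. The $X^i_0$ are i.i.d. with a fixed compactly supported law. All the $\nu_i$ are carried by a fixed bounded interval.

(ii) We have $\inf f>0$. There are a finite set of types $\theta$, laws $\nu^\theta$, and proportions $p_\theta>0$ with sum one, such that $\nu=\sum_\theta p_\theta\nu^\theta$ is centered with variance $\sigma^2>0$. Each neuron has a type $\theta_i$, and $\nu_i=\nu^{\theta_i}$. For a constant $K$, the number $N_\theta$ of neurons of type $\theta$ satisfies $|N_\theta-Np_\theta|\le K\sqrt N$.

(iii) With $m_i=\int u\,d\nu_i(u)$ and $v_i=\int u^2\,d\nu_i(u)$,
$$\frac1{\sqrt N}\sum_im_i\to w\in\mathbb R,\qquad\frac1N\sum_im_i^2\to\rho^2,\qquad\frac1N\sum_iv_i\to\sigma^2>0 .$$

The *output* of the network consists of the release times and the triples $(T_k,n_k,U_k)$ up to time $T$. It does not include the indices of the neurons. Let $P^N$ be its law. Under (ii), let $Q^N$ be its law in the *resampled network*, in which every $\nu_i$ is replaced by $\nu$.

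**Theorem 1.2.** *Grant Assumptions 1.1(i)–(ii). There is a constant $C$, independent of $N$, of $K$ and of the firing rule, such that*
$$H(P^N|Q^N)\le C(1+K^2).$$
*Moreover, $(P^N)$ and $(Q^N)$ are mutually contiguous for every sequence of firing rules.*

**Remark 1.3.** The conclusions pass to any second layer, of any size, driven by $I^N$ and by independent noise. Some randomness between spikes is needed: if every neuron fired with period exactly one, the spikes at times $t$ and $t+1$ would have the same sign. Some restriction on the types is needed too, since frozen weights repeat and samples from an atomless law do not.

We now describe the limit for rule (A). Consider pairs $(I,\eta)$ on a filtered space, where $I$ is continuous and adapted with $I_0=0$. The $\eta_t$ are distributions supported in one random compact subset of $[0,T]\times\mathbb R$, with $\sup_{t\le T}\|\eta_t\|<\infty$. Each $\eta(\varphi)$ is continuous and adapted.

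We say that $(I,\eta)$ solves the *limit system* if, for all $\varphi\in C^\infty_c(\mathbb R^2)$,
$$\begin{aligned}I_t&=\int_0^t\eta_s(F_s)\,ds+M^0_t,\\ \eta_t(\varphi)&=\eta_0(\varphi)+\int_0^t\Big[\eta_s(F_s\nabla_s\varphi)+\rho^2e^{\alpha s}r_s\,\partial_2\varphi(\ell_s)\Big]ds+M_t(\varphi),\end{aligned}\tag{1.3}$$
where $M^0$ and $M(\varphi)$ are continuous martingales with
$$\begin{gathered}d\langle M^0\rangle_t=\sigma^2r_t\,dt,\qquad d\langle M^0,M(\varphi)\rangle_t=\rho^2\mu_t(F_t\nabla_t\varphi)\,dt,\\ d\langle M(\varphi)\rangle_t=\rho^2\mu_t\big(F_t(\nabla_t\varphi)^2\big)\,dt .\end{gathered}\tag{1.4}$$
We also require that $\eta_0(\varphi)$ be Gaussian, with mean $w\mu_0(\varphi)$ and variance $\rho^2\operatorname{Var}_{\mu_0}(\varphi)$.

**Theorem 1.4.** *Grant Assumptions 1.1(i) and (iii), and take rule (A).*

1. *The limit system has a solution, which is unique in law. On $[0,T]$, the law of $I$ is equivalent to the law of the solution of $d\bar I_t=\sigma\sqrt{r_t[\bar I]}\,dW_t$, $\bar I_0=0$, where $W$ is a Brownian motion.*
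2. *For each $n$, $(I^N,X^{N,1},\dots,X^{N,n},Y^N)$ converges in distribution, in the Skorokhod topology, to $(I,X^1,\dots,X^n,Y)$. Here $Y$ solves (1.1) with input $I$, and*
$$X^i_t=X^i_0-\alpha\int_0^tX^i_s\,ds+I_t-\int_{[0,t]\times\mathbb R_+}X^i_{s-}\mathbf 1_{\{z\le f(a^i_{s-},X^i_{s-})\}}\,d\pi^i(s,z),$$
*where $a^i$ is the age. The process $I$, the Poisson measures and the initial values are independent.*

**Remark 1.5.** The field $\eta_t$ is the limit of $N^{-1/2}\sum_im_i\delta_{\ell^i_t}$, where $\ell^i_t$ is the label of neuron $i$. If $w=\rho=0$, it vanishes and we recover the limit of [9]. Its total mass is always $w$. The drift would therefore be $wr_t$, as in [19, 7], if all the neurons had the same rate.

In general there is a drift even when $w=0$. For instance, let $f$ depend only on the age, and let $Z$ be the corresponding renewal process. The central limit theorem gives
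$$\operatorname{Var}I_t=\sigma^2\,\mathbb EZ_t+\rho^2(\operatorname{Var}Z_t-\mathbb EZ_t),$$
whereas $\operatorname{Var}\bar I_t=\sigma^2\,\mathbb EZ_t$. In particular, the bound of Theorem 1.2 cannot be improved to $o(1)$.

For rule (B), let $NA^N$ be the number of spikes in $[0,T]$. Let $NA^{N,\varepsilon}$ be the number of those that belong to avalanches of at most $\varepsilon N$ spikes.

**Theorem 1.6.** *Grant Assumptions 1.1(i)–(ii), and take rule (B), with any $\beta\in\mathbb R$ and $\kappa>0$. Under $P^N$,*
$$\lim_{x\downarrow0}\limsup_N\mathbb P(A^N\le x)=0\qquad\text{and}\qquad\lim_{\varepsilon\downarrow0}\limsup_N\mathbb E\,A^{N,\varepsilon}=0 .$$
*No subsequence of $(I^N)$ converges in distribution, in the Skorokhod topology, to a continuous process.*

We do not obtain a convergence speed in Theorem 1.4, and we do not identify a limit for rule (B).

## 2 Proof of Theorem 1.2

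Section 2.1 places the two networks on one space. Section 2.2 bounds the discrepancy between their release rates. Section 2.3 closes the entropy estimate. The constants of this section do not depend on $K$ or on the firing rule.

### 2.1 The two networks on one space

A *pool* is a finite multiset of labels, identified with a sum of Dirac masses. At time $0$, the pool $\mathcal D^\theta$ contains the initial labels of the neurons of type $\theta$, and the pool $\mathcal R$ contains all $N$ initial labels. They evolve as follows.

- Every release has a type $\theta$. At a release at time $t$, we draw independently a weight with law $\nu^\theta$, a label of $\mathcal D^\theta$ and a label of $\mathcal R$. The labels are drawn with probabilities proportional to $F_t$ and are deleted. If $\mathcal D^\theta$ is empty, nothing is deleted from it.
- Spikes are produced by the firing rule. The $k$-th spike takes the type $\vartheta_k$ and the weight $U_k$ of release $n_k$. Its label is added to $\mathcal D^{\vartheta_k}$ and to $\mathcal R$.

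Let $\mathcal F_t$ be generated by $\omega$, the initial potentials, and the releases up to $t$ with their types and draws. Define two measures by giving releases of type $\theta$ the intensity
$$\gamma^\theta_t=\mathcal D^\theta_{t-}(F_t)\ \text{ under }\mathbf P,\qquad\tilde\gamma^\theta_t=p_\theta\mathcal R_{t-}(F_t)\ \text{ under }\mathbf Q .$$
In both cases the total intensity is at most $N\|f\|_\infty$.

**Lemma 2.1.** *The output has law $P^N$ under $\mathbf P$ and $Q^N$ under $\mathbf Q$. Under $\mathbf Q$ and on $\{T_k<\infty\}$, the conditional law of $(\vartheta_k,U_k)$ given $T_1,\dots,T_k$ and $(\vartheta_j,U_j)_{j<k}$ is $p_\theta\nu^\theta(du)$. The entropy $H_t$ of $\mathbf P$ relative to $\mathbf Q$ on $\mathcal F_t$ satisfies*
$$H_t\le\mathbb E_{\mathbf P}\int_0^t\sum_\theta\frac{(\gamma^\theta_s-\tilde\gamma^\theta_s)^2}{\tilde\gamma^\theta_s}\,ds,\tag{2.1}$$
*with $0/0=0$, and the integrand is $\mathbf P$-a.s. at most $CN$.*

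*Proof.* Under $\mathbf P$, each label $\ell$ of $\mathcal D^\theta$ is deleted at rate $F_t(\ell)$ and produces a weight with law $\nu^\theta$. The pool $\mathcal R$ has no influence on the output. Under $\mathbf Q$, each label of $\mathcal R$ is deleted at rate $F_t(\ell)$ and produces an independent pair with law $p_\theta\nu^\theta(du)$. The pools $\mathcal D^\theta$ have no influence on the output.

The only difference with the models of Section 1.1 is that these draws are made at the release rather than at the spike. Nothing that determines the output uses them before the spike, so they may be deferred until then. This proves the first two assertions.

Under $\mathbf P$ no deletion is ever skipped. Hence $|\mathcal R|=\sum_\theta|\mathcal D^\theta|\le N$, and $\inf f>0$ gives $\gamma^\theta\le C\tilde\gamma^\theta\le CN$. Given the type of a release, the draws have the same law under both measures. By the likelihood formula for marked point processes [15], $\mathbf P$ has on $\mathcal F_t$ the density
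$$L_t=\prod_{\tau_n\le t}\frac{\gamma^{\theta(n)}_{\tau_n}}{\tilde\gamma^{\theta(n)}_{\tau_n}}\ \exp\Big(-\int_0^t\sum_\theta(\gamma^\theta_s-\tilde\gamma^\theta_s)\,ds\Big)\tag{2.2}$$
with respect to $\mathbf Q$, where $\theta(n)$ is the type of the $n$-th release. The inequality $x\log(x/y)-x+y\le(x-y)^2/y$ gives (2.1). ∎

### 2.2 The discrepancy between the pools

Set
$$\Delta^\theta_t=N^{-1/2}(\mathcal D^\theta_t-p_\theta\mathcal R_t),\qquad\text{so that}\qquad\gamma^\theta_t-\tilde\gamma^\theta_t=\sqrt N\,\Delta^\theta_{t-}(F_t).$$
If $\ell(k)$ is the label created by the $k$-th spike, the contribution of the spikes to $\Delta^\theta$ is
$$J^\theta_t=N^{-1/2}\sum_{T_k\le t}(\mathbf 1_{\{\vartheta_k=\theta\}}-p_\theta)\,\delta_{\ell(k)} .$$
We write $\|\Delta_t\|=\sum_\theta\|\Delta^\theta_t\|$, and similarly for other families indexed by $\theta$.

Let $n_*=\lceil(2\|f\|_\infty T+1)N\rceil$. Let $\zeta$ be the first time at which $n_*$ releases have occurred or $|\mathcal R|<\frac12e^{-\|f\|_\infty T}N$. Finally, put
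$$\Gamma_t=\Sigma_{t\wedge\zeta}^2+\sup_{s\le t\wedge\zeta}\|J_s\|^2 .$$

**Lemma 2.2.** *We have $\mathbb E_{\mathbf Q}\,e^{c\Gamma_T}\le C$. Under each of $\mathbf P$ and $\mathbf Q$, the event $\{\zeta\le T\}$ has probability at most $Ce^{-cN}$, and for $t\le T$,*
$$\mathbb E\sup_{s\le t\wedge\zeta}\|\Delta_s\|^2\le C\,(1+K^2+\mathbb E\,\Gamma_t).\tag{2.3}$$

*Proof.* At most $n_*$ spikes occur up to time $\zeta$. By Lemma 2.1, and because $\nu$ is centered,
$$d_k=N^{-1/2}(\mathbf 1_{\{\vartheta_k=\theta\}}-p_\theta)\mathbf 1_{\{T_k\le T\}},\qquad d'_k=N^{-1/2}e^{\alpha T_k}U_k\mathbf 1_{\{T_k\le T\}}$$
are martingale differences under $\mathbf Q$, in a filtration for which $T_k\wedge T$ is predictable. Lemma 5.2, applied for each $\theta$, gives the exponential moment.

The number of releases is dominated by a Poisson variable with mean $N\|f\|_\infty T$. Initial labels leave $\bigcup_\theta\mathcal D^\theta$ under $\mathbf P$, and $\mathcal R$ under $\mathbf Q$, at rate at most $\|f\|_\infty$ each. In both cases $\inf_{t\le T}|\mathcal R_t|$ therefore dominates a binomial variable with parameters $N$ and $e^{-\|f\|_\infty T}$. Chernoff's bound gives the estimate on $\zeta$.

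Compensating the deletions, we obtain under either measure
$$\Delta^\theta_t=\Delta^\theta_0+J^\theta_t+M^\theta_t+\int_0^t(\varpi^\theta_s-F_s\Delta^\theta_s)\,ds,$$
where $M^\theta$ is a martingale with values in signed measures. Under $\mathbf P$, the deletions from $\mathcal D^\theta$ and $\mathcal R$ have intensity measures $F\mathcal D^\theta$ and $(\sum_{\theta'}\gamma^{\theta'})F\mathcal R/\mathcal R(F)$. Under $\mathbf Q$, they have intensity measures $\tilde\gamma^\theta F\mathcal D^\theta/\mathcal D^\theta(F)$ and $F\mathcal R$. Therefore
$$\varpi^\theta=p_\theta\frac{F\mathcal R}{\mathcal R(F)}\sum_{\theta'}\Delta^{\theta'}(F)\ \text{ under }\mathbf P,\qquad\varpi^\theta=\frac{F\mathcal D^\theta}{\mathcal D^\theta(F)}\,\Delta^\theta(F)\ \text{ under }\mathbf Q .$$
Each fraction is a probability measure, or is zero if the pool is empty. Thus $\|\varpi^\theta_s-F_s\Delta^\theta_s\|\le C\|\Delta_s\|$, and Grönwall's lemma gives
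$$\sup_{s\le t\wedge\zeta}\|\Delta_s\|\le C\Big(\|\Delta_0\|+\sup_{s\le t\wedge\zeta}\|J_s\|+\sup_{s\le t\wedge\zeta}\|M_s\|\Big).$$

The measure $\Delta^\theta_0$ equals $N^{-1/2}(N_\theta-Np_\theta)\mu_0$ plus a normalized sum of independent centered measures supported in a fixed compact set. Lemma 5.1 gives $\mathbb E\|\Delta_0\|^2\le C(1+K^2)$.

Up to $\zeta$, the martingale $M^\theta(\psi)$ has at most $n_*$ jumps. Each is bounded by $N^{-1/2}(|\psi(\ell)|+|\psi(\ell')|)$, where $\ell,\ell'$ are the deleted labels. Lemma 5.1 then gives
$$\mathbb E\sup_{s\le t\wedge\zeta}\|M_s\|^2\le C(1+\mathbb E\,\Sigma^2_{t\wedge\zeta}),$$
and (2.3) follows. ∎

### 2.3 End of the proof of Theorem 1.2

Since $\Gamma_t$ is $\mathcal F_t$-measurable, the entropy inequality and Lemma 2.2 give
$$c\,\mathbb E_{\mathbf P}\Gamma_t\le H_t+\log\mathbb E_{\mathbf Q}e^{c\Gamma_t}\le H_t+C .$$
For $s\le\zeta$ we have $\tilde\gamma^\theta_s\ge cN$, so the integrand of (2.1) is at most $C\|\Delta_{s-}\|^2$. The times $s>\zeta$ contribute at most $CNe^{-cN}$. By (2.3),
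$$H_t\le C(1+K^2)+C\int_0^tH_s\,ds .$$
As $H_T\le CN<\infty$, Grönwall's lemma yields $H_T\le C(1+K^2)$. Relative entropy decreases under measurable maps, so the first assertion follows.

For every event $E$,
$$P^N(E)\le\frac{H(P^N|Q^N)+\log2}{\log(1/Q^N(E))}.\tag{2.4}$$
Hence $Q^N(E_N)\to0$ implies $P^N(E_N)\to0$.

For the converse, let $\zeta_x=\zeta\wedge\inf\{t:\|\Delta_t\|>x\}$. By Lemma 2.2,
$$\limsup_N\mathbf Q(\zeta_x\le T)\le C(1+K^2)/x^2 .$$
On $(0,\zeta_x]$ we have $|\gamma^\theta/\tilde\gamma^\theta-1|\le Cx/\sqrt N$. Apply to (2.2) the inequality $\log(1+y)\ge y-y^2$, valid for $|y|\le1/2$. For large $N$ it shows that $\log L_{T\wedge\zeta_x}+Cx^2$ is bounded below by a centered $\mathbf Q$-martingale with variance at most $Cx^2$. Consequently
$$\lim_{y\downarrow0}\limsup_N\mathbf Q(L_T<y)=0 .$$
Since $Q^N(E_N)\le\mathbf Q(L_T<y)+P^N(E_N)/y$, the proof is complete. ∎

## 3 Proof of Theorem 1.4

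We first prove uniqueness for the limit system. We then estimate the finite system and identify its limit points.

### 3.1 Uniqueness of the limit

The operator $\varphi\mapsto F_s\nabla_s\varphi$ is bounded on bounded Lipschitz functions. For $\varphi$ in their unit ball, replacing $I$ by $I'$ changes its value by at most $C\sup_{u\le s}|I_u-I'_u|$ in uniform norm. With $d_{BL}$ the bounded Lipschitz distance, (1.2) and Grönwall's lemma give
$$d_{BL}(\mu_t[I],\mu_t[I'])+|r_t[I]-r_t[I']|\le C\sup_{s\le t}|I_s-I'_s| .\tag{3.1}$$
Since $f$ is positive and continuous, $r[I]$ is bounded away from zero on bounded sets of paths. The equation $d\bar I=\sigma\sqrt{r[\bar I]}\,dW$ thus has a bounded, locally Lipschitz coefficient, and a unique strong solution.

**Proposition 3.1.** *For every solution of the limit system, the conditional law of $(I,\eta)$ given $\mathcal F_0$ is the same function of $\eta_0$. The laws of $I$ and $\bar I$ are equivalent.*

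*Proof. Step 1: removing the drift.* Put $h_t=\eta_t(F_t)$, which is continuous, and
$$b_t(\varphi)=\frac{\rho^2\mu_t(F_t\nabla_t\varphi)}{\sigma^2r_t},\qquad\tilde M_t(\varphi)=M_t(\varphi)+\int_0^tb_s(\varphi)h_s\,ds .$$
Then $|b_t(\varphi)|\le2\|\varphi\|_\infty$, and (1.3) becomes
$$\eta_t(\varphi)=\eta_0(\varphi)+\tilde M_t(\varphi)+\int_0^t\Big[\eta_s(F_s\nabla_s\varphi)-b_s(\varphi)\eta_s(F_s)+\rho^2e^{\alpha s}r_s\partial_2\varphi(\ell_s)\Big]ds .\tag{3.2}$$
Given $I$, this is a linear equation whose operator is uniformly bounded for $\|\cdot\|$. Picard iteration determines $\eta$ measurably from $(\eta_0,I,\tilde M)$, and
$$\|\eta_t\|\le C\big(1+\|\eta_0\|+\sup_{s\le t}\|\tilde M_s\|\big).\tag{3.3}$$

Let $Z$ be the stochastic exponential of $-\int h(\sigma^2r)^{-1}dM^0$. Set $\zeta_n=\inf\{t:|h_t|\ge n\sqrt{r_t}\}$ and $\tilde{\mathbb P}_n=Z_{T\wedge\zeta_n}\mathbb P$. By Girsanov's theorem, $I$ and $\tilde M(\varphi)$ stopped at $\zeta_n$ are $\tilde{\mathbb P}_n$-martingales with the brackets (1.4).

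Doob's inequality bounds $\sup_{t\le T\wedge\zeta_n}|S_t|$ in $L^2(\tilde{\mathbb P}_n)$, uniformly in $n$. The measure $\mu_t$ is carried by $\{|\xi|\le C+\sup_{s\le t}|S_s|\}$, so Lemma 5.1 gives the same bound for $\sup_{t\le T\wedge\zeta_n}\|\tilde M_t\|$. The law of $\eta_0$ is unchanged. By (3.3) and the lower bound on $r$, we get $\tilde{\mathbb P}_n(\zeta_n\le T)\to0$. Hence
$$\mathbb EZ_T\ge\tilde{\mathbb P}_n(\zeta_n>T)\to1 .$$
Thus $\tilde{\mathbb P}=Z_T\mathbb P$ is a probability equivalent to $\mathbb P$. Under it, $dI=\sigma\sqrt{r[I]}\,dW$ for an $(\mathcal F_t)$-Brownian motion $W$. So $I$ is a fixed functional of $W$ and has the law of $\bar I$.

*Step 2: the remaining noise.* Under $\tilde{\mathbb P}$, the martingales $G(\varphi)=\tilde M(\varphi)-\int b(\varphi)\,dI$ are orthogonal to $W$. Their brackets are bounded functionals of $W$.

Let $G$ be a finite sum of integrals of deterministic step functions against such martingales. Then $\exp(\mathrm iG+\frac12\langle G\rangle)$ is a bounded martingale orthogonal to $W$. Every bounded functional of $W$ is a constant plus a stochastic integral against $W$. It follows that
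$$\tilde{\mathbb E}\big[e^{\mathrm iG_T}\,\big|\,\mathcal F_0\vee\sigma(W)\big]=e^{-\langle G\rangle_T/2}.$$
This determines the law of $(W,\tilde M)$ and shows that this pair is independent of $\mathcal F_0$.

By (3.2), the triple $(\eta_0,W,\tilde M)$ determines $(I,\eta)$. It also determines
$$\frac{d\mathbb P}{d\tilde{\mathbb P}}=\exp\Big(\int_0^T\frac{h_t}{\sigma\sqrt{r_t}}\,dW_t-\int_0^T\frac{h_t^2}{2\sigma^2r_t}\,dt\Big).$$
The two measures agree on $\mathcal F_0$, and the proposition follows. ∎

### 3.2 Estimates on the finite system

Construct the network by thinning independent Poisson measures $\pi^i$, whose atoms carry independent weights with law $\nu_i$. In this section $F$, $\ell$ and $\nabla$ refer to $I^N$. For uniformly bounded coefficients $g=(g_i)$, put $\varrho^g_t=\sum_ig_i\delta_{\ell^i_t}$. Set $\eta^N=N^{-1/2}\varrho^m$.

A spike with weight $u$ at time $s$ moves the label of its neuron to $\ell_s+(0,e^{\alpha s}u/\sqrt N)$. Taylor's formula gives
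$$\varrho^g_t(\varphi)=\varrho^g_0(\varphi)+M^g_t(\varphi)+\int_0^t\Big[\varrho^g_s(F_s\nabla_s\varphi)+\frac{e^{\alpha s}}{\sqrt N}\,\partial_2\varphi(\ell_s)\,\varrho^{gm}_s(F_s)+O(\|\varphi\|_{3,\infty})\Big]ds,\tag{3.4}$$
where $M^g$ is the compensated sum of the jumps and $gm=(g_im_i)$. Similarly,
$$I^N_t=\int_0^t\eta^N_s(F_s)\,ds+M^{N,0}_t,\qquad d\langle M^{N,0}\rangle_t=N^{-1}\varrho^v_t(F_t)\,dt .\tag{3.5}$$

**Lemma 3.2.** *We have $\mathbb E[\Sigma_T^2+\sup_{t\le T}\|\eta^N_t\|^2]\le C$. If $N^{-1}\sum_ig_i\to\bar g$, then $\sup_{t\le T}\|N^{-1}\varrho^g_t-\bar g\,\mu_t[I^N]\|\to0$ in $L^2$.*

*Proof.* Lemma 5.1 gives
$$\mathbb E\Big\|\varrho^g_0-\Big(\sum_ig_i\Big)\mu_0\Big\|^2\le CN,\qquad\mathbb E\sup_{s\le t}\|M^g_s\|^2\le CN\int_0^t(1+\mathbb E\Sigma_s^2)\,ds .$$
The sum $N^{-1/2}\sum_im_i$ is bounded and $\|\varrho^{m^2}_s\|\le CN$. Also $\Sigma_t\le C+C\sup_{s\le t}|I^N_s|$. Let $y(t)=\mathbb E[\Sigma_t^2+\sup_{s\le t}\|\eta^N_s\|^2]$, which is finite for each $N$. Equation (3.4) with $g=m$ and equation (3.5) give $y(t)\le C+C\int_0^ty(s)\,ds$. This proves the first claim.

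For the second, divide (3.4) by $N$ and subtract $\bar g$ times (1.2). The initial difference, the martingale and the last two drift terms tend to zero in norm, uniformly in time and in $L^2$. Grönwall's lemma concludes. ∎

### 3.3 End of the proof of Theorem 1.4

The drifts of $I^N$ and $\eta^N(\varphi)$ are bounded by $C_\varphi(1+\sup_t\|\eta^N_t\|)$. Their martingale parts have uniformly Lipschitz brackets and jumps of order $N^{-1/2}$. These processes are therefore tight, with continuous limit points.

Let $\varphi$ range over a countable subset of $C^\infty_c$ that is dense for the $C^3$ norm. By Skorokhod's representation, along a subsequence we may assume that $I^N$, all the $\eta^N(\varphi)$, and $\sup_t\|\eta^N_t\|$ converge almost surely. The $\eta^N_t$ then have bounded norms and supports in one compact set. So they converge to distributions $\eta_t$ with the regularity required in Section 1.5. Moreover $\eta^N_t(\varphi_N)\to\eta_t(\varphi)$ whenever $\varphi_N\to\varphi$ locally in $C^3$. This applies to $F_s$ and to $F_s\nabla_s\varphi$.

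The martingale part $M^N(\varphi)=N^{-1/2}M^m(\varphi)$ of $\eta^N(\varphi)$ satisfies, up to errors $O(N^{-1/2})\,dt$,
$$d\langle M^N(\varphi)\rangle=N^{-1}\varrho^{m^2}\big(F(\nabla\varphi)^2\big)\,dt,\qquad d\langle M^{N,0},M^N(\varphi)\rangle=N^{-1}\varrho^{m^2}(F\nabla\varphi)\,dt .$$
By Lemma 3.2 and (3.1), all the drifts and brackets converge to those in (1.3)–(1.4). The martingales have bounded fourth moments, so the martingale identities pass to the limit. Lindeberg's theorem gives the law of $\eta_0$.

Every limit point thus solves the limit system. With Proposition 3.1, this proves assertion 1 and the convergence of $I^N$.

Now add to $\mathcal F_0$ the data $(Y_0,\pi)$ and $(X^i_0,\pi^i)_{i\le n}$, without the weights. Removing the contributions of these $n$ neurons from the martingales changes them by $O(N^{-1/2})$ in every $L^p$. What remains are martingales in the enlarged filtration. A joint limit point therefore solves the limit system in a filtration whose initial $\sigma$-field contains these data. The field $\eta_0$ is independent of the data, so by Proposition 3.1 the process $I$ is independent of them too.

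Finally, each potential is obtained from the input by accepting or rejecting finitely many Poisson atoms. By the independence just proved, almost surely no atom lies on the boundary of the acceptance region of the limit process. By induction over the atoms, the decisions agree with those of the limit for large $N$. The potentials therefore converge jointly, which is assertion 2. ∎

## 4 Proof of Theorem 1.6

We work in the resampled network until the last paragraph. The numbers of releases and of spikes, divided by $N$, have bounded moments of all orders.

### 4.1 A Lyapunov function at each scale

Call a neuron *active* if it is released and has not yet reached the threshold. Let $\varrho$ give mass $1/N$ to the distance $y=1-V$ of each active neuron. Let $N\Pi$ be the number of pending neurons. Fix $\delta\in(0,1)$, $\Lambda>1$ and $\varepsilon\le\delta\Lambda^{-2}$. For $\lambda\in[1,\Lambda]$ set
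$$G_0=\varrho(e^{-\lambda y})+\Pi+\delta\lambda^{-2},\qquad G_1=\tfrac12\varrho(\lambda ye^{-\lambda y})+\delta\lambda^{-2},$$
$$z=G_1/G_0,\qquad\Psi=e^{1-z}-\log G_0 .$$
Let $\chi_1,\chi_2,\chi_3$ be the three terms of $G_0$ divided by $G_0$. We have
$$\partial_{G_0}\Psi=\frac{ze^{1-z}-1}{G_0}\le0,\qquad\partial_{G_1}\Psi=-\frac{e^{1-z}}{G_0},$$
and both are $O(1/G_0)$.

We split each spike into two moves. First $\Pi$ decreases by $1/N$; then the weight is delivered. For a function $\Phi$ of the state, let $\langle\Phi\rangle$ be $N^{-1}$ times the expected sum of $\Phi$ over the spikes in $[0,T]$, evaluated between the two moves.

**Lemma 4.1.** *As $N\to\infty$, uniformly in $\lambda\in[1,\Lambda]$,*
$$\langle\chi_3\rangle\le C\delta+C_\delta\lambda^{-1/2}+o(1),\tag{4.1}$$
$$\sigma^2\Big\langle\tfrac14e^{1-z}\mathbf 1_{\{\Pi\le\varepsilon\}}-4z\chi_2-7\chi_3\Big\rangle\le\kappa^2\,\mathbb E\int_0^T(z-1)\,dt+C_\delta\lambda^{-1/2}+o(1).\tag{4.2}$$
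*The constants do not depend on $\Lambda$, and $C$ does not depend on $\delta$.*

*Proof.* We compute the expected increments of $\Psi$ and of $-\log G_0$ over $[0,T]$. Both functions are bounded in absolute value by $C_\delta(1+\log\lambda)$.

Since $G_0\ge\delta\Lambda^{-2}$, three kinds of terms add up to $o(1)$:

- the Itô correction due to the brackets of $G_0$ and $G_1$, which are $O(1/N)$;
- the Taylor remainders, which are $O(N^{-3/2})$ per spike;
- the overshoots, which change $G_0$ and $G_1$ by $O(N^{-3/2})$ per neuron made pending.

*Releases and drift.* A release adds mass $1/N$ at $y=1$. It changes either function by at most $C\lambda^3e^{-\lambda}/(\delta N)\le C_\delta/N$. The drift $\beta-\alpha V$ contributes to the time derivatives of $G_0$ and $G_1$ at most
$$C\lambda\,\varrho\big((1+\lambda y)^2e^{-\lambda y}\big)\le C\lambda\,\varrho(e^{-3\lambda y/4})\le C\lambda G_0^{3/4}.$$
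Its contribution to either function is thus at most $C\lambda G_0^{-1/4}\le C_\delta\lambda^{3/2}$ per unit time.

*Diffusion.* Between avalanches $\Pi=0$. The diffusion gives $G_0$ the drift $\frac12\kappa^2\lambda^2(G_0-\delta\lambda^{-2})$ and $G_1$ the drift $\frac12\kappa^2\lambda^2(G_1-G_0)$. The resulting drift of $-\log G_0$ is at least $-\frac12\kappa^2\lambda^2$. That of $\Psi$ is at least
$$\tfrac12\kappa^2\lambda^2(e^{1-z}-1)\ge\tfrac12\kappa^2\lambda^2(1-z).$$
A neuron that reaches $y=0$ by diffusion changes neither $G_0$ nor $G_1$ when it becomes pending.

*First move.* It does not decrease $\Psi$. It increases $-\log G_0$ by $\lambda^2\chi_3/(\delta N)+O(N^{-2})$.

*Second move.* It shifts each $y$ by $-x/\lambda$, where $x=\lambda U_k/\sqrt N$ is conditionally centered with variance $\sigma^2\lambda^2/N$. The derivatives at $x=0$ are
$$\frac{G_0'}{G_0}=\frac{G_0''}{G_0}=\chi_1,\qquad\frac{G_1'}{G_0}=z-\chi_3-\frac{\chi_1}2,\qquad\frac{G_1''}{G_0}=z-\chi_3-\chi_1 .$$
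In particular $(\log G_0)''=\chi_1(1-\chi_1)\le1$. Collecting the increments of $-\log G_0$ and multiplying by $\delta\lambda^{-2}$ gives (4.1).

With $d=z(1-\chi_1)-\chi_3$, we find $z'=d-\chi_1/2$ and $z''=d(1-2\chi_1)-\chi_1(1-\chi_1)$. Hence
$$\Psi''=e^{1-z}\Big[\tfrac14\chi_1^2+d^2-d(1-\chi_1)\Big]+(e^{1-z}-1)\chi_1(1-\chi_1).$$
Now $d\le z$, $ze^{1-z}\le e\min(z,1)$ and $e^{1-z}-1\ge-\min(z,1)$. Since $1-\chi_1=\chi_2+\chi_3$,
$$\Psi''\ge\tfrac14e^{1-z}\chi_1^2-4z\chi_2-4\chi_3 .$$
If $\Pi\le\varepsilon$, then $\chi_2\le\chi_3$ and $\chi_1^2\ge1-4\chi_3$. So $\Psi''$ is always at least the expression averaged in (4.2). Collecting the increments of $\Psi$ and multiplying by $2\lambda^{-2}$ gives (4.2). ∎

### 4.2 End of the proof of Theorem 1.6

*Small avalanches.* In every state $\lambda\partial_\lambda G_0=-2G_1$. Therefore
$$\lambda\partial_\lambda\log(\lambda^2G_0)=2(1-z),\qquad\lambda\partial_\lambda\chi_2=2z\chi_2 .$$
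Using $\delta\lambda^{-2}\le G_0\le2$ and $e^{1-z}\ge2-z$, we obtain
$$\int_1^\Lambda(z-1)\frac{d\lambda}\lambda\le\frac12\log\frac2\delta,\qquad\int_1^\Lambda z\chi_2\frac{d\lambda}\lambda\le\frac12,\qquad\int_1^\Lambda e^{1-z}\frac{d\lambda}\lambda\ge\log\Lambda-\frac12\log\frac2\delta .$$
Throughout an avalanche of at most $\varepsilon N$ spikes we have $\Pi\le\varepsilon$. Integrating (4.1) and (4.2) against $d\lambda/\lambda$ thus gives
$$\limsup_N\mathbb E\,A^{N,\varepsilon}\le C\delta+\frac{C_\delta}{\log\Lambda}\qquad\text{for }\varepsilon\le\delta\Lambda^{-2}.$$
Let $\varepsilon\to0$, then $\Lambda\to\infty$, then $\delta\to0$. The left side tends to zero.

*Total activity.* With probability tending to one, at least $cN$ neurons are released before $T/2$. Without input or threshold, each would exceed the level $2$ within time $T/2$ with a fixed positive probability, independently of the others. The input changes a potential by at most $2\sup_{t\le T}|I^N_t|$. Outside an event of vanishing probability, $\sup|I^N|\le1/4$ therefore implies $A^N\ge c'$ for some $c'>0$.

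By Kolmogorov's inequality, $\mathbb P(A^N\le x,\ \sup|I^N|>1/4)\le16\sigma^2x$. Hence $\limsup_N\mathbb P(A^N\le x)\le16\sigma^2x$ for $x<c'$.

*Jumps of the input.* Let $n=\lceil\varepsilon N\rceil$. Each spike beyond the $n$-th of an avalanche adds $\sigma^2/N$, in conditional mean, to the square of the input accumulated in that avalanche. Summing over the avalanches with more than $n$ spikes, we get for large $N$
$$\mathbb E\sum(I^N_t-I^N_{t-})^2\ge\frac{\sigma^2}2\,\mathbb E\big[A^N-A^{N,4\varepsilon}\big].$$
For small $\varepsilon$, the right side is bounded away from zero by the two previous steps.

The sum has at most $A^N/\varepsilon$ terms. By the Burkholder–Davis–Gundy inequality, $A^N\sup|I^N|^2$ is uniformly integrable. So the largest jump of $I^N$ cannot tend to zero in probability along any subsequence.

*Return to Dale's law.* The variables $A^N$, $A^{N,\varepsilon}$ and $I^N$ are functions of the output. By (2.4), the two limits hold in probability under $P^N$. The second holds in mean as well, since $A^{N,\varepsilon}\le A^N$ is bounded in $L^2$. If a subsequence of $I^N$ had a continuous limit under $P^N$, its largest jump would tend to zero in probability. By contiguity the same would hold under $Q^N$, which we have excluded. ∎

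## 5 Technical lemmas

The first lemma reduces the norm $\|\cdot\|$ to countably many localized test functions.

**Lemma 5.1.** *There are functions $\psi_{j,l}\in C^\infty_c(\mathbb R^2)$, for $j\in\mathbb Z^2$ and $l\in\mathbb Z$, with the following properties. The function $\psi_{j,l}(s,\xi)$ vanishes for $|\xi-l|\ge1$, and $\sum_l|\psi_{j,l}|\le1$. Every distribution with compact support in $[0,T]\times\mathbb R$ satisfies*
$$\|\varrho\|\le C\sum_j(1+|j|)^{-3}\sum_l|\varrho(\psi_{j,l})| .\tag{5.1}$$
*Moreover $\sum_l(1+l^2)\psi_{j,l}(s,\xi)^2\le C(1+\xi^2)$. If $M$ is a process of such distributions and every $M(\psi_{j,l})$ is a square integrable martingale, possibly constant in time, then*
$$\mathbb E\sup_{s\le t}\|M_s\|^2\le C\sup_j\sum_l(1+l^2)\,\mathbb E\big[M_t(\psi_{j,l})^2\big].\tag{5.2}$$

*Proof.* Choose a smooth $\phi\ge0$ supported in $(-1,1)$ with $\sum_l\phi(\cdot-l)=1$. Choose a smooth $\phi_0$ with values in $[0,1]$, supported in $(-1,T+1)$ and equal to one near $[0,T]$.

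Let $\varphi$ be smooth. Multiply $\varphi(s,\xi+l)$ by a fixed smooth cutoff equal to one on $[-1,T+1]\times[-1,1]$. Expand the product in the real trigonometric basis $(e_j)$ of a large square, normalized by $|e_j|\le1$. Three integrations by parts bound the coefficients by
$$|c_{j,l}|\le C(1+|j|)^{-3}\|\varphi\|_{3,\infty}.$$
Put $\psi_{j,l}(s,\xi)=\phi_0(s)\phi(\xi-l)e_j(s,\xi-l)$. Then $\phi_0\varphi=\sum_{j,l}c_{j,l}\psi_{j,l}$, with local convergence of all derivatives. This proves (5.1). The pointwise bound follows from the supports.

Since $\sum_j(1+|j|)^{-3}$ and $\sum_l(1+l^2)^{-1}$ are finite, (5.2) follows from (5.1) by the inequalities of Cauchy–Schwarz and Doob. ∎

The second lemma gives a Gaussian tail although the labels are unbounded. This is what makes the inequality for $H_t$ in Section 2.3 linear.

**Lemma 5.2.** *Let $(d_k)_{k\le n}$ and $(d'_k)_{k\le n}$ be martingale differences in one filtration, bounded by $A/\sqrt n$. Let $t_k\in[0,T]$ be predictable. Put $\xi_k=d'_1+\dots+d'_k$ and $J_k=\sum_{i\le k}d_i\,\delta_{(t_i,\xi_i)}$. There are $c,C>0$, depending only on $A$ and $T$, such that*
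$$\mathbb E\exp\Big(c\max_{k\le n}\xi_k^2+c\max_{k\le n}\|J_k\|^2\Big)\le C .$$

*Proof.* Replacing $\xi_i$ by $\xi_{i-1}$ changes $J_k$ by at most $A^2$ in norm. After this replacement, $J_k(\psi)$ is a martingale for every deterministic $\psi$. If $|\psi|\le1$, the maximal form of Azuma's inequality gives
$$\mathbb P\big(\max_kJ_k(\psi)>x\big)\le e^{-x^2/2A^2},\qquad\mathbb P\big(\max_k|\xi_k|>x\big)\le2e^{-x^2/2A^2}.$$

Fix $j$ and let $R_j=\max_k\sum_l|J_k(\psi_{j,l})|$. On $\{\max_k|\xi_k|\le x\}$, only the indices $|l|\le x+1$ contribute. On this event $R_j$ is the maximum of $J_k(\psi)$ over $k$ and over the functions $\psi=\sum_{|l|\le x+1}\pm\psi_{j,l}$. There are at most $2^{2x+3}$ such functions, all bounded by one. Hence
$$\mathbb P(R_j>x)\le(2+2^{2x+3})\,e^{-x^2/2A^2},$$
and $\sup_j\mathbb E\,e^{cR_j^2}\le C$.

By (5.1), $\max_k\|J_k\|$ is at most a constant times a convex combination of the $R_j$. The inequalities of Jensen and Cauchy–Schwarz conclude the proof. ∎

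## References

[1] V. Bally, E. Löcherbach. Emergence of common noise: quantitative conditional propagation of chaos. arXiv:2606.23433.

[2] M. J. Cáceres, J. A. Carrillo, B. Perthame. Analysis of nonlinear noisy integrate & fire neuron models: blow-up and steady states. *J. Math. Neurosci.* 1 (2011).

[3] J. Chevallier. Fluctuations for mean-field interacting age-dependent Hawkes processes. *Electron. J. Probab.* 22 (2017).

[4] F. Delarue, J. Inglis, S. Rubenthaler, E. Tanré. Global solvability of a networked integrate-and-fire model of McKean–Vlasov type. *Ann. Appl. Probab.* 25 (2015).

[5] R. E. L. DeVille, C. S. Peskin. Synchrony and asynchrony in a fully stochastic neural network. *Bull. Math. Biol.* 70 (2008).

[6] X. Erny. Mean field system of a two-layer neural model in a diffusive regime. *Math. Neurosci. Appl.* 2 (2022). arXiv:2106.05008.

[7] X. Erny. Annealed limit for a diffusive disordered mean-field model with random jumps. arXiv:2210.13128.

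[8] X. Erny. Generators of measure-valued jump diffusions and convergence rate of diffusive mean-field models. arXiv:2403.09534.

[9] X. Erny, E. Löcherbach, D. Loukianova. Conditional propagation of chaos for mean field systems of interacting neurons. *Electron. J. Probab.* 26 (2021).

[10] X. Erny, E. Löcherbach, D. Loukianova. Mean field limits for interacting Hawkes processes in a diffusive regime. *Bernoulli* 28 (2022).

[11] X. Erny, E. Löcherbach, D. Loukianova. Strong error bounds for the convergence to its mean field limit for systems of interacting neurons in a diffusive scaling. arXiv:2111.05213.

[12] B. Hambly, A. Petronilia, C. Reisinger, A. Søjmark. A stochastic Fokker–Planck equation for the mean-field limit of a population of noisy integrate-and-fire neurons. arXiv:2607.11685.

[13] T. Hayakawa, T. Fukai. Spontaneous and stimulus-induced coherent states of dynamically balanced neuronal networks. arXiv:1711.09621.

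[14] P.-E. Jabin, Z. Wang. Quantitative estimates of propagation of chaos for stochastic systems with $W^{-1,\infty}$ kernels. *Invent. Math.* 214 (2018).

[15] J. Jacod. Multivariate point processes: predictable projection, Radon–Nikodym derivatives, representation of martingales. *Z. Wahrsch. Verw. Gebiete* 31 (1975).

[16] J. Jacod. On continuous conditional Gaussian martingales and stable convergence in law. *Séminaire de Probabilités XXXI* (1997).

[17] S. Ledger, A. Søjmark. At the mercy of the common noise: blow-ups in a conditional McKean–Vlasov problem. arXiv:1807.05126.

[18] B. Lindner. Superposition of many independent spike trains is generally not a Poisson process. *Phys. Rev. E* 73 (2006).

[19] P. Pfaffelhuber, S. Rotter, J. Stiefel. Mean-field limits for non-linear Hawkes processes with excitation and inhibition. arXiv:2102.01052.

[20] A. Politi, E. Ullner, A. Torcini. Collective irregular dynamics in balanced networks of leaky integrate-and-fire neurons. arXiv:1808.03359.

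[21] J. Stiefel. Mean-field limits for non-linear Hawkes processes with inhibition on a Erdős–Rényi-graph. arXiv:2207.02655.

[22] H.-T. Yau. Relative entropy and hydrodynamics of Ginzburg–Landau models. *Lett. Math. Phys.* 22 (1991).
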